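\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\HH}{\mathcal H}
\newcommand{\A}{\mathcal A}
\newcommand{\BB}{\mathcal B}
\newcommand{\CC}{\mathcal C}
\newcommand{\PP}{\mathcal P}
\newcommand{\RR}{\mathcal R}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\Re}{\operatorname{Re}}

\title{The sharp dimension-free jump threshold for input-to-state stability of second-order port-Hamiltonian systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Impedance passive second-order port-Hamiltonian systems with a Hamiltonian density of bounded variation are studied under nonlinear dynamic boundary feedback. Assuming a boundary trace inequality and sector conditions on the controller, we prove input-to-state stability whenever each jump changes the density by a factor of at most $\mu_*=135.85\ldots$, the reciprocal of the elliptic nome of modulus $1/3$. No larger constant works for all numbers of components: for every $\mu>\mu_*$ we construct a system with a two-valued density of contrast less than $\mu$ that no boundary control stabilizes uniformly.
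\end{abstract}

\section{Introduction}

Strings, beams and transmission lines can be written as port-Hamiltonian systems, in which the material enters through a Hamiltonian density $\HH$ and power is exchanged at the boundary \cite{LZM}. This paper concerns the second-order class
\begin{equation}\label{pde}
\dot x=P_2(\HH x)''+P_1(\HH x)'+P_0\HH x,\qquad t\ge0,\quad\zeta\in(0,1),
\end{equation}
with $x(\zeta,t)\in\R^n$. A structure assembled from several materials has a discontinuous density. We ask how large the discontinuities may be before boundary stabilization is lost.

For Lipschitz densities, Augner and Jacob \cite[Proposition 2.14]{AJ} proved exponential stability of \eqref{pde} under linear boundary dissipation. Nonlinear feedback was treated in \cite{Aug19}. For the nonlinear controllers of \cite{RZL}, Schmid and Zwart \cite{SZ} obtained uniform input-to-state stability (ISS) at order one and a weak form of ISS at every order. Elghazi, Jacob and Prieur \cite{EJP} recently obtained uniform ISS at order two. They require a Lipschitz density and a smallness condition on $\HH'$, $P_0$ and $P_1$.

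At order one, jumps do no harm. Schmid \cite{Sch} proved exponential stability under dissipation at one end for every density of bounded variation, and rougher densities are analysed in \cite{TW,KW}. At order two, the closest results on jumps concern chains of scalar Euler--Bernoulli beams whose parameters jump in a prescribed direction \cite{CDKP,Aug18}. Known mechanisms by which a medium traps high frequencies include oscillating densities of infinite variation \cite{CZ} and total internal reflection in several space dimensions \cite{Fil}. Neither is available for a step function on an interval. One might therefore expect the theorem of \cite{EJP} to extend to all densities of bounded variation.

We show that it does not, and we determine the exact limit. The \emph{contrast} of two positive definite matrices $H_-,H_+$ is the least $\mu\ge1$ with $\mu^{-1}H_-\le H_+\le\mu H_-$. Let $\mathbf K(\mathsf k)$ be the complete elliptic integral of the first kind with modulus $\mathsf k$, and put
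\begin{equation}\label{mustar}
\mu_*:=\exp\left(\pi\,\frac{\mathbf K(\sqrt8/3)}{\mathbf K(1/3)}\right)=135.85\ldots.
\end{equation}
\begin{enumerate}
\item Under the trace inequality and the controller assumptions of \cite{EJP}, the closed loop is ISS for every density of bounded variation whose jumps have contrast at most $\mu_*$. No smallness of $P_0$, $P_1$ or the total variation is needed (Theorem \ref{thm:iss}).
\item For every $\mu>\mu_*$ there are $n$ and a density with two values, two jumps and contrast less than $\mu$ for which no boundary control yields uniform decay (Theorem \ref{thm:sharp}).
\end{enumerate}
The reason for the difference from order one is that \eqref{pde} has evanescent waves as well as propagating ones. Through them a single interface can reflect a wave completely. By scaling it then does so at all frequencies, and two such interfaces form a cavity. We reduce the question of the least contrast permitting this to an extremal problem for holomorphic maps into an ellipse.

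Section \ref{s2} describes the closed loop. Section \ref{s3} studies a single jump. The two main results are proved in Sections \ref{s4} and \ref{s5}. Section \ref{s6} applies them to beams and gives an explicit example with three coupled beams, and Section \ref{s7} concludes.

\medskip
\noindent\textbf{Notation.} The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning. Matrix norms are operator norms unless marked otherwise, and $W^{-*}=(W^*)^{-1}$. The unit disc is $\mathbb D$, and $\mathbb S=\{s\in\C:|\Re s|<1\}$. A holomorphic function is \emph{real} if $f(\bar s)=\overline{f(s)}$. The positive constant $c$ may change from line to line.

\section{Problem formulation}\label{s2}

We use the setting of \cite{EJP}, except for the regularity of $\HH$. The matrices $P_j\in\R^{n\times n}$ satisfy $P_2^\top=-P_2$, $P_1^\top=P_1$ and $P_0+P_0^\top\le0$, and $P_2$ is invertible. The density $\HH:[0,1]\to\R^{n\times n}$ is symmetric, has bounded variation, and satisfies $m_-I\le\HH\le m_+I$ with $m_\pm>0$. The state space is $X=L^2((0,1);\R^n)$, with
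\[
E(x)=\tfrac12\|x\|_X^2=\tfrac12\int_0^1x^\top\HH x\,d\zeta .
\]
Write $\operatorname{tr}e=(e(1),e'(1),e(0),e'(0))$. Let $W_{B,1},W_C\in\R^{m\times4n}$ and $W_{B,2}\in\R^{(2n-m)\times4n}$, where $0<m\le2n$, and assume that their $2n+m$ rows are linearly independent. The operator $\A$ is the right-hand side of \eqref{pde} on
\[
D(\A)=\{x\in X:\HH x\in H^2,\ W_{B,2}\operatorname{tr}(\HH x)=0\}.
\]
The input is $u=\BB x=W_{B,1}\operatorname{tr}(\HH x)$ and the output is $y=\CC x=W_C\operatorname{tr}(\HH x)$. We assume impedance passivity:
\begin{equation}\label{passive}
\langle\A x,x\rangle_X\le(\BB x)^\top\CC x,\qquad x\in D(\A).
\end{equation}

\subsection{The closed-loop system}

The controller has state $v=(v_1,v_2)\in\R^{2n_c}$. With disturbances $d$ and $d_c$, the interconnection reads
\begin{equation}\label{loop}
\begin{aligned}
\dot x&=\A x,\qquad \dot v_1=Kv_2,\qquad
\dot v_2=-\nabla\PP(v_1)-\RR(Kv_2)+B_c(y+d_c),\\
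u&=-B_c^\top Kv_2-S_c(y+d_c)+d .
\end{aligned}
\end{equation}
Here $K$ and $S_c$ are symmetric positive definite. The potential $\PP$ is positive definite and radially unbounded, with $\PP(0)=0$. The maps $\nabla\PP$ and $\RR$ are locally Lipschitz, $\RR(0)=0$, and $w^\top\RR(w)\ge0$ for all $w$. For $\tilde x=(x,v)$ put
\[
E_c(v)=\PP(v_1)+\tfrac12v_2^\top Kv_2,\qquad\tilde E(\tilde x)=E(x)+E_c(v).
\]
In the product norm, $\phi_1(\|\tilde x\|)\le\tilde E(\tilde x)\le\phi_2(\|\tilde x\|)$ for some $\phi_1,\phi_2\in\mathcal K_\infty$.

A \emph{classical solution} is a $C^1$ function $\tilde x$ on $[0,\infty)$ with $x(t)\in D(\A)$ that satisfies \eqref{loop} for continuous $d,d_c$. A \emph{generalized solution} is a locally uniform limit of classical solutions whose disturbances converge in $L^2_{\rm loc}$. The closed loop is \emph{ISS} if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that all generalized solutions satisfy
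\begin{equation}\label{ISS}
\|\tilde x(t)\|\le\beta(\|\tilde x(0)\|,t)+\gamma\big(\|(d,d_c)\|_{L^2(0,t)}\big),\qquad t\ge0.
\end{equation}

\begin{remark}\label{rem:exist}
Solvability is treated in \cite[Section 3]{SZ} and \cite[Section 3]{EJP}. We need only the following case of \cite[Theorem 3.2]{SZ}, which allows measurable densities. If $d=d_c=0$, $v(0)=0$, and $\HH x(0)\in H^2$ has compact support in $(0,1)$, then a global classical solution exists.
\end{remark}

\section{Transparent and opaque jumps}\label{s3}

Let $J$ be an invertible Hermitian matrix and let $G_\pm$ be positive definite matrices of the same size. Consider $C^1$ solutions on $\R$ of
\begin{equation}\label{interface}
J\psi''+G_-\psi=0\quad(\zeta<0),\qquad J\psi''+G_+\psi=0\quad(\zeta>0).
\end{equation}

\begin{defn}
The pair $(G_-,G_+)$ is \emph{opaque} for $J$ if \eqref{interface} has a nonzero bounded solution that tends to $0$ at $-\infty$. Otherwise it is \emph{transparent}. A jump of $\HH$ at $\zeta$ is transparent if $(\HH(\zeta-)^{-1},\HH(\zeta+)^{-1})$ is transparent for $J=iP_2$.
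\end{defn}

Inverting both matrices does not change their contrast. By simultaneous diagonalization there are invertible $V_\pm$ with
\[
V_\pm^*JV_\pm=\Sigma:=\diag(I_p,-I_q),\qquad V_\pm^*G_\pm V_\pm=M_\pm^2,\qquad M_\pm=\diag(N_\pm,D_\pm),
\]
where $N_\pm$ and $D_\pm$ are positive diagonal matrices of sizes $p$ and $q$. Put
\[
C=V_+^{-1}V_-=\begin{pmatrix}*&B\\ *&T\end{pmatrix},\qquad C(s)=M_+^sCM_-^{-s}\quad(s\in\C).
\]
Then $C^*\Sigma C=\Sigma$, so $T^*T=I+B^*B$. The congruence by $V_-M_-^{-1}$ takes $G_-$ to $I$ and $G_+$ to $C(1)^*C(1)$. Hence the contrast of the pair equals
\begin{equation}\label{contrast}
\max\{\|C(1)\|^2,\|C(1)^{-1}\|^2\}.
\end{equation}

\begin{lemma}\label{lem:crit}
The pair is opaque if and only if $(D_+T+TD_-)\xi=0$ for some $\xi\ne0$. In that case $B\xi\ne0$, and \eqref{interface} has the solution
\begin{equation}\label{psi}
\psi(\zeta)=V_-\begin{pmatrix}0\\ e^{D_-\zeta}\xi\end{pmatrix}\ (\zeta\le0),\qquad
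\psi(\zeta)=V_+\begin{pmatrix}\cos(N_+\zeta)B\xi+N_+^{-1}\sin(N_+\zeta)BD_-\xi\\ e^{-D_+\zeta}T\xi\end{pmatrix}\ (\zeta\ge0).
\end{equation}
\end{lemma}

\begin{proof}
In the coordinates $(\varphi_1,\varphi_2)=V_\pm^{-1}\psi$ the equations are $\varphi_1''=-N_\pm^2\varphi_1$ and $\varphi_2''=D_\pm^2\varphi_2$. The solutions tending to $0$ at $-\infty$ are thus given by the first formula in \eqref{psi}, with $\xi$ arbitrary. In the right-hand coordinates their Cauchy data are $(B\xi,T\xi)$ and $(BD_-\xi,TD_-\xi)$. The continuation is bounded exactly when $TD_-\xi=-D_+T\xi$, and it is then given by the second formula. If in addition $B\xi=0$, then $T^*T\xi=\xi$ and
\[
0=(T\xi)^*(D_+T+TD_-)\xi=(T\xi)^*D_+T\xi+\xi^*D_-\xi,
\]
which forces $\xi=0$.
\end{proof}

For $\mu>1$ let $\EE_\mu$ be the open region bounded by the ellipse $\{(\lambda+\lambda^{-1})/2:|\lambda|=\sqrt\mu\}$. Let $\Phi_\mu:\EE_\mu\to\mathbb D$ be the conformal map with $\Phi_\mu(0)=0$ and $\Phi_\mu'(0)>0$. It is odd, real and increasing on the real axis, and it extends to a homeomorphism of the closures. Let $\mathsf k(\mathsf q)$ be the modulus with nome $\mathsf q=\exp(-\pi\mathbf K(\sqrt{1-\mathsf k^2})/\mathbf K(\mathsf k))$. Schwarz's formula, see \cite{Sze}, states that
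\[
\Phi_\mu(w)=\sqrt{\mathsf k}\,\operatorname{sn}\Big(\frac{2\mathbf K(\mathsf k)}\pi\arcsin w;\mathsf k\Big),\qquad\mathsf k=\mathsf k(\mu^{-2}).
\]
Thus $\Phi_\mu(1)=\sqrt{\mathsf k(\mu^{-2})}$ is strictly decreasing in $\mu$. Landen's transformation gives $2\Phi_\mu(1)/(1+\Phi_\mu(1)^2)=\mathsf k(\mu^{-1})$, and \eqref{mustar} says that $\mathsf k(\mu_*^{-1})=1/3$. Therefore
\begin{equation}\label{focus}
\Phi_{\mu_*}(1)=3-2\sqrt2=r^2,\qquad r:=\tan(\pi/8).
\end{equation}
We identify $\mathbb S$ with $\mathbb D$ by the odd real conformal map $z=\tan(\pi s/4)$, which sends $\pm1/2$ to $\pm r$.

\begin{prop}\label{prop:transparent}
For every $J$, every pair of contrast at most $\mu_*$ is transparent.
\end{prop}

\begin{proof}
Suppose that such a pair is opaque. Take $\xi$ from Lemma \ref{lem:crit}, scaled so that $\eta=D_-^{1/2}\xi$ is a unit vector, and put
\[
f(s)=\frac{(T\eta)^*}{|T\eta|}\,D_+^sTD_-^{-s}\eta .
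\]
Then $f(0)=|T\eta|\ge1$ and $f(1/2)+f(-1/2)=0$.

Let $\Re s=1$ and $W=C(s)$. Since the matrices $M_\pm^{it}$ are unitary, \eqref{contrast} shows that the singular values of $W$ lie in $[\mu_*^{-1/2},\mu_*^{1/2}]$. From $C^{-*}=\Sigma C\Sigma$ we get $C(-\bar s)=\Sigma W^{-*}\Sigma$, which has the same lower right block as $W^{-*}$. The singular value decomposition of $W$ gives, for real $\theta$,
\begin{align*}
\Re\Big(e^{i\theta}\big(f(s)+\overline{f(-\bar s)}\big)\Big)
&=\Re\big(e^{i\theta}f(s)+e^{-i\theta}f(-\bar s)\big)
\le\|e^{i\theta}W+e^{-i\theta}W^{-*}\|\\
&\le(\mu_*+\mu_*^{-1}+2\cos2\theta)^{1/2}
=2\sup_{w\in\EE_{\mu_*}}\Re(e^{i\theta}w).
\end{align*}
By convexity, $g_1(s)=\frac12(f(s)+\overline{f(-\bar s)})$ lies in the closure of $\EE_{\mu_*}$ for $\Re s=1$. The same holds for $\Re s=-1$, because $g_1(-\bar s)=\overline{g_1(s)}$. It therefore holds on both lines for $g(s)=\frac12(g_1(s)+g_1(-s))$. Moreover,
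\[
g(0)\ge1,\qquad g(\pm1/2)=0.
\]
The function $g$ is a finite linear combination of exponentials $e^{\nu s}$ with real $\nu$, so it is bounded on $\mathbb S$. The maximum principle on the strip, applied to each $\Re(e^{i\theta}g)$, and the open mapping theorem give $g(\mathbb S)\subset\EE_{\mu_*}$.

As a function of $z$, the map $h=\Phi_{\mu_*}\circ g$ sends $\mathbb D$ into $\mathbb D$ and vanishes at $\pm r$. By the Schwarz lemma,
\[
h(z)=\frac{r^2-z^2}{1-r^2z^2}\,h_1(z),\qquad|h_1|\le1 .
\]
By \eqref{focus} we have $h(0)\ge\Phi_{\mu_*}(1)=r^2$, so $h_1\equiv1$. As $s=it\to i\infty$ we have $z\to i$, and hence $\Phi_{\mu_*}(g(it))\to1$. But $t\mapsto g(it)$ is almost periodic, so $g(it_j)\to g(0)$ along some sequence $t_j\to\infty$. This gives $r^2=1$, a contradiction.
\end{proof}

\section{Input-to-state stability}\label{s4}

The next assumption consists of the trace inequality and the controller conditions of \cite[Section 4]{EJP}. Their smallness condition is omitted.

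\begin{assumption}\label{ass}
There is $\kappa>0$ such that, for all $x\in D(\A)$ and $w\in\R^{n_c}$,
\begin{enumerate}
\item $|\BB x|^2+|\CC x|^2\ge\kappa\big(|(\HH x)(0)|^2+|(\HH x)'(0)|^2+|(\HH x)(1)|^2\big)$;
\item $w^\top\nabla\PP(w)\ge\kappa\PP(w)$ and $\PP(w)\ge\kappa|w|^2$;
\item $w^\top\RR(w)\ge\kappa|w|^2$ and $|w|\ge\kappa|\RR(w)|$.
\end{enumerate}
\end{assumption}

\begin{thm}\label{thm:iss}
In the setting of Section \ref{s2}, let Assumption \ref{ass} hold and suppose that
\[
\mu_*^{-1}\HH(\zeta-)\le\HH(\zeta+)\le\mu_*\HH(\zeta-),\qquad\zeta\in(0,1),
\]
or, more generally, that every jump of $\HH$ is transparent. Then there are $M,\omega>0$ such that every generalized solution satisfies
\begin{equation}\label{energyISS}
\tilde E(\tilde x(t))\le Me^{-\omega t}\tilde E(\tilde x(0))+M\int_0^te^{-\omega(t-s)}\big(|d(s)|^2+|d_c(s)|^2\big)\,ds,\qquad t\ge0.
\end{equation}
In particular, the closed loop is ISS.
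\end{thm}

By Proposition \ref{prop:transparent} it suffices to treat transparent jumps. We prepare the proof with two lemmas. The first separates growing from non-growing modes, as in Levinson's asymptotic integration \cite{Lev}.

\begin{lemma}\label{lem:hf}
If every jump of $\HH$ is transparent, there are $c,k_0>0$ such that
\[
\|e\|_\infty\le c\big(|e(0)|+k^{-1}|e'(0)|+|e(1)|+k^{-1}\|f\|_{L^1}\big)
\]
for all $k\ge k_0$ and $e\in H^2((0,1);\C^n)$, where $f=P_2e''+P_1e'+P_0e-ik^2\HH^{-1}e$.
\end{lemma}

\begin{proof}
Put $J=iP_2$, $G=\HH^{-1}$ and $U=(e,e'/k)$. For $k\ge1$,
\[
U'=k\mathsf M(G)U+R,\qquad\mathsf M(G)=\begin{pmatrix}0&I\\-J^{-1}G&0\end{pmatrix},\qquad|R|\le c(|U|+|f|/k).
\]

\emph{Step 1: splitting.} Let $\mathcal G$ be the compact convex set of Hermitian matrices between $m_+^{-1}I$ and $m_-^{-1}I$. For $G\in\mathcal G$, let $\Pi$ be the negative spectral projection of $G^{1/2}J^{-1}G^{1/2}$ and let $\Gamma=|G^{1/2}J^{-1}G^{1/2}|^{1/2}$. Both are smooth in $G$, and $\Gamma\ge\nu I$ on $\mathcal G$ for some $\nu>0$. For $U=(U_1,U_2)\in\C^{2n}$ set $a=G^{1/2}U_1$, $b=\Gamma^{-1}G^{1/2}U_2$ and
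\[
Q_1(G)U=\Pi(a+b),\qquad Q_2(G)U=\big(\Pi(a-b),(I-\Pi)a,(I-\Pi)b\big).
\]
Replacing $U$ by $\mathsf M(G)U$ replaces $(a,b)$ by $(\Gamma b,\Gamma(2\Pi-I)a)$. Hence
\[
Q_1\mathsf M=\Gamma Q_1,\qquad Q_2\mathsf M=\Lambda Q_2,\qquad
\Lambda=\begin{pmatrix}-\Gamma&0&0\\0&0&\Gamma\\0&-\Gamma&0\end{pmatrix},\qquad\Lambda+\Lambda^*\le0 .
\]
For constant $G$, the kernel of $Q_1(G)$ consists of the Cauchy data of the solutions of $J\psi''+G\psi=0$ that are bounded at $+\infty$. The kernel of $Q_2(G)$ corresponds to those tending to $0$ at $-\infty$. So $(G_-,G_+)$ is transparent exactly when $\ker Q_1(G_+)\cap\ker Q_2(G_-)=\{0\}$.

The pairs $(G(\zeta-),G(\zeta+))$, together with the diagonal of $\mathcal G\times\mathcal G$, form a compact set, since only finitely many jumps exceed any given size. All these pairs are transparent. Also, $Q_2(G)U=0$ and $U_1=0$ imply $U=0$. The functions $W_l=Q_l(G)U$ therefore satisfy
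\begin{equation}\label{recover}
|U(\zeta)|\le c\big(|W_1(\zeta+)|+|W_2(\zeta-)|\big)\quad(0<\zeta<1),\qquad
|U(1)|\le c\big(|e(1)|+|W_2(1-)|\big).
\end{equation}

\emph{Step 2: propagation.} The function $U$ is absolutely continuous, and $Q_l$ is Lipschitz on $\mathcal G$. By the product rule, the measures $dW_1-k\Gamma W_1\,d\zeta$ and $dW_2-k\Lambda W_2\,d\zeta$ are dominated by $|U|\,d\mathfrak m+ck^{-1}|f|\,d\zeta$. Here $\mathfrak m=c(|dG|+d\zeta)$ is a finite measure on $(0,1)$ that does not depend on $k$. Variation of constants, backwards for $W_1$ and forwards for $W_2$, gives
\begin{align}
|W_1(\zeta+)|&\le ce^{-\nu k(1-\zeta)}|U(1)|+\int_{(\zeta,1)}e^{-\nu k(t-\zeta)}|U(t)|\,d\mathfrak m(t)+ck^{-1}\|f\|_{L^1},\label{W1}\\
|W_2(\zeta-)|&\le c|U(0)|+\int_{(0,\zeta)}|U|\,d\mathfrak m+ck^{-1}\|f\|_{L^1}.\label{W2}
\end{align}

\emph{Step 3: conclusion.} If the lemma fails, there are $k_j\to\infty$ and $e_j$ with
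\[
\|U_j\|_\infty=1,\qquad|U_j(0)|+|e_j(1)|+k_j^{-1}\|f_j\|_{L^1}\to0 .
\]
For fixed $\zeta<1$ the right-hand side of \eqref{W1} tends to $0$ by dominated convergence. By \eqref{recover}, \eqref{W2} and Fatou's lemma, $\varphi=\limsup_j|U_j|$ satisfies
\[
\varphi(\zeta)\le c\int_{(0,\zeta)}\varphi\,d\mathfrak m,\qquad0<\zeta<1.
\]
Suppose that $\varphi$ vanishes on $(0,\zeta_0)$ for some $\zeta_0\in[0,1)$. Then it vanishes at $\zeta_0$, and also on $(\zeta_0,\zeta_0+\delta)$ once $\delta>0$ is so small that $c\,\mathfrak m((\zeta_0,\zeta_0+\delta))<1$. Thus $\varphi=0$ on $(0,1)$, and $\int|U_j|\,d\mathfrak m\to0$ by dominated convergence.

Now \eqref{W2} tends to $0$ uniformly in $\zeta\in(0,1]$. By \eqref{recover}, $U_j(1)\to0$. Hence \eqref{W1} also tends to $0$ uniformly, and \eqref{recover} gives $\|U_j\|_\infty\to0$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:plant}
Under the hypotheses of Theorem \ref{thm:iss}, there are $c,\omega_0>0$ such that every classical solution satisfies
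\[
E(x(t))\le ce^{-\omega_0t}E(x(0))+\frac12\int_0^t|u+y|^2\,ds .
\]
\end{lemma}

\begin{proof}
Let $A$ be the restriction of $\A$ to $\ker(\BB+\CC)$, and complexify. By \eqref{passive}, $\Re\langle Ax,x\rangle_X\le-|\CC x|^2$. A dissipative realization of \eqref{pde} with $2n$ independent boundary conditions generates a contraction semigroup and has compact resolvent; this holds for measurable densities \cite[Theorem 2.3]{AJ}. If $(A-i\lambda)x=f$ with $\lambda\in\R$ and $e=\HH x$, then Assumption \ref{ass}(1) gives
\[
|e(0)|^2+|e'(0)|^2+|e(1)|^2\le c\|f\|_X\|x\|_X .
\]
For $f=0$, uniqueness for the initial value problem at $\zeta=0$ yields $x=0$. So $A$ has no imaginary spectrum. For large $\lambda=k^2$, Lemma \ref{lem:hf} gives $\|x\|_X^2\le c(\|f\|_X\|x\|_X+\|f\|_X^2)$, that is, $\|x\|_X\le c\|f\|_X$. Complex conjugation covers negative $\lambda$. The resolvent is thus bounded on $i\R$, and $e^{tA}$ is exponentially stable by the Gearhart--Pr\"uss theorem \cite{Pru}.

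For real $x_1\in D(A)$ put $\hat x(t)=x(t)-e^{tA}x_1$. Then $(\BB+\CC)\hat x=u+y$, and \eqref{passive} gives $\frac d{dt}\|\hat x\|_X^2\le\frac12|u+y|^2$. Integrating and letting $x_1\to x(0)$, we obtain
\[
\|x(t)-e^{tA}x(0)\|_X^2\le\frac12\int_0^t|u+y|^2\,ds,
\]
which implies the claim.
\end{proof}

The remaining step adapts the energy argument of \cite{RZL,SZ,EJP}, with Lemma \ref{lem:plant} in place of a multiplier.

\medskip
\noindent\textit{Proof of Theorem \ref{thm:iss}.}
It suffices to consider classical solutions. Put $w=Kv_2$, $a=|y|^2+|w|^2$ and $b=|d|^2+|d_c|^2$, and write $\tilde E(t)$ for $\tilde E(\tilde x(t))$. By \eqref{passive}, \eqref{loop} and Young's inequality, there are $c_1,c_2>0$ with
\begin{equation}\label{diss}
\dot{\tilde E}\le-y^\top S_cy-w^\top\RR(w)+(d-S_cd_c)^\top y+w^\top B_cd_c\le-c_1a+c_2b .
\end{equation}
Assumption \ref{ass}(2),(3) also gives $|v_1^\top v_2|\le cE_c$ and, for some $c_3>0$,
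\[
\frac d{dt}(v_1^\top v_2)=v_2^\top Kv_2-v_1^\top\nabla\PP(v_1)-v_1^\top\RR(w)+v_1^\top B_c(y+d_c)\le-c_3E_c+c(a+b).
\]
We integrate this inequality and that of Lemma \ref{lem:plant}, noting that $|u+y|^2\le c(a+b)$. Since $\tilde E(t)\le\tilde E(s)+c_2\int_0^tb$ for $0\le s\le t$, we obtain
\[
t\tilde E(t)\le\int_0^t\tilde E+c_2t\int_0^tb\le c_4\tilde E(0)+c_4(1+t)\int_0^t(a+b),
\]
with $c_4$ independent of $t$. Take $t=t_0:=2c_4$. By \eqref{diss}, $c_1\int_0^{t_0}a\le\tilde E(0)-\tilde E(t_0)+c_2\int_0^{t_0}b$. With $c_5=(1+t_0)/(2c_1)$ it follows that
\[
\tilde E(t_0)\le\frac{1/2+c_5}{1+c_5}\,\tilde E(0)+c\int_0^{t_0}b .
\]
Iterating over intervals of length $t_0$, and using \eqref{diss} on the last incomplete interval, gives \eqref{energyISS}. Then \eqref{ISS} holds with $\beta(\sigma,t)=\phi_1^{-1}(2Me^{-\omega t}\phi_2(\sigma))$ and $\gamma(\sigma)=\phi_1^{-1}(2M\sigma^2)$.\qed

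\section{Sharpness of the threshold}\label{s5}

\begin{thm}\label{thm:sharp}
Let $\mu>\mu_*$. There are $n$, an invertible skew-symmetric $P_2\in\R^{n\times n}$, and positive definite $H_\pm\in\R^{n\times n}$ of contrast less than $\mu$ with the following property. Let $P_0=P_1=0$, and let $\HH=H_+$ on $(\frac14,\frac34)$ and $\HH=H_-$ elsewhere. Then there are $c>0$, numbers $k_j\to\infty$ and unit vectors $x_j\in X$, with $\HH x_j\in H^2$ compactly supported in $(0,1)$, such that
\begin{equation}\label{lower}
\|x(t)\|_X\ge1-e^{-ck_j}\int_0^t\|x(s)\|_X\,ds,\qquad t\ge0,
\end{equation}
for every solution $x\in C^1([0,\infty);X)$ of \eqref{pde} with $\HH x(t)\in H^2$ and $x(0)=x_j$, regardless of its boundary values.

Consequently no boundary control makes the solutions starting at the $x_j$ obey a common bound $\|x(t)\|_X\le\beta(1,t)$ with $\beta\in\mathcal{KL}$. In particular, for every choice of boundary matrices and controller in Section \ref{s2}, the closed loop is not ISS.
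\end{thm}

We first complete the extremal function in the proof of Proposition \ref{prop:transparent} to a matrix function. We then realize it approximately by finite matrices that are exactly opaque.

\begin{lemma}\label{lem:F}
Let $\mu'>\mu_*$. There are real holomorphic functions $\alpha,b$ on $\mathbb S$ such that $\alpha$ is even, $\alpha(it)\ge1$ for $t\in\R$, $\alpha(1/2)<0$, and
\[
F(s)=\begin{pmatrix}\alpha(s)&b(s)\\b(-s)&\alpha(s)\end{pmatrix}
\]
satisfies $\det F=1$ and $\|F\|\le\sqrt{\mu'}$ on $\mathbb S$.
\end{lemma}

\begin{proof}
We work in the variable $z\in\mathbb D$. Put $\Phi=\Phi_{\mu'}$ and $r_1=\sqrt{\Phi(1)}$, so that $r_1<r$ by \eqref{focus}. Define
\[
\alpha(z)=\Phi^{-1}\left(\frac{r_1^2-z^2}{1-r_1^2z^2}\right).
\]
This function is even, real and continuous on $\overline{\mathbb D}$, and it maps the unit circle to $\partial\EE_{\mu'}$. We have $\alpha\ge1$ on the imaginary diameter and $\alpha(r)<0$. The zeros of $\alpha^2-1$ are a double zero at $0$ and simple zeros at $\pm z_0$, where $z_0^2=2r_1^2/(1+r_1^4)\in(0,1)$.

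Let $b_0(z)=z(z_0-z)/(1-z_0z)$. The function $(\alpha(z)^2-1)/(b_0(z)b_0(-z))$ is even, real and zero-free on $\overline{\mathbb D}$. It is positive for small real $z$, since numerator and denominator are both negative there for $z\neq0$. It therefore has an even real holomorphic square root $b_1$, continuous on $\overline{\mathbb D}$. Put $b=b_0b_1$. Then $b(z)b(-z)=\alpha(z)^2-1$, so $\det F=1$.

On the unit circle, $|b(\pm z)|^2=|\alpha(z)^2-1|$ and $\alpha(z)=(\lambda+\lambda^{-1})/2$ with $|\lambda|^2=\mu'$. The Hilbert--Schmidt norm of $F$ there satisfies
\[
\|F\|_{\rm HS}^2=2|\alpha|^2+2|\alpha^2-1|=\tfrac12\big(|\lambda+\lambda^{-1}|^2+|\lambda-\lambda^{-1}|^2\big)=\mu'+1/\mu' .
\]
Since $\det F=1$, this means $\|F\|=\sqrt{\mu'}$ on the circle. The maximum principle gives the bound inside.
\end{proof}

\begin{lemma}\label{lem:opaque}
Let $\mu>\mu_*$. There are $L\in\mathbb N$, a positive diagonal $D\in\R^{L\times L}$ and a matrix $C\in\R^{2L\times2L}$ with lower right block $T$ such that, for $\Sigma=\diag(I_L,-I_L)$ and $M=\diag(D,D)$,
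\[
C^\top\Sigma C=\Sigma,\qquad\det(DT+TD)=0,\qquad\|(MCM^{-1})^{\pm1}\|^2<\mu .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the matrix $C$.} Fix $\mu'\in(\mu_*,\mu)$ and take $F$ from Lemma \ref{lem:F}, as a function of $s$. Choose $\theta\in(0,1)$ with $\alpha(\theta/2)<0$. Then choose $\varepsilon>0$ so small that $\tau_0=\theta\varepsilon$ satisfies
\[
\sinh\tau_0<\varepsilon,\qquad\alpha\big(\varepsilon^{-1}\sinh(\tau_0/2)\big)<0 .
\]
The function $\hat F(\lambda)=F((\lambda-\lambda^{-1})/(2\varepsilon))$ is holomorphic near the annulus $e^{-\tau_0}\le|\lambda|\le e^{\tau_0}$. Its Laurent coefficients $F_j$ are real, and $\sum_j\|F_j\|e^{\tau_0|j|}<\infty$.

Let $S$ be the cyclic shift $e_l\mapsto e_{l+1}$ on $\R^L$, with $l\in\mathbb Z/L\mathbb Z$, and put $C=\sum_jF_j\otimes S^j$. The form of $F$ and $\det F=1$ give
\[
F(-s)^\top=F(s),\qquad F(s)\diag(1,-1)F(s)=\diag(1,-1).
\]
Hence $C$ is real symmetric and $C\Sigma C=\Sigma$. Its lower right block is $T=\alpha((S-S^{-1})/(2\varepsilon))$. Since $S-S^{-1}$ is skew-symmetric, $T\ge I$.

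\emph{Step 2: conjugation by slowly varying weights.} Put
\[
Z=\diag\Big(\frac L{2\pi}\sin\frac{2\pi l}L\Big),\qquad Y=\diag\Big(\cos\frac{2\pi l}L\Big),\qquad
C_\tau=(I_2\otimes e^{\tau Z})\,C\,(I_2\otimes e^{-\tau Z}).
\]
Uniformly for $|\tau|\le\tau_0$,
\begin{equation}\label{shift}
e^{\tau Z}Se^{-\tau Z}=Se^{\tau Y}+O(1/L),\qquad SY-YS=O(1/L),\qquad\|e^{\tau Z}S^je^{-\tau Z}\|\le e^{\tau_0|j|}.
\end{equation}
Consider the $C^*$-algebra of bounded sequences $(A_L)$, $A_L\in\C^{L\times L}$, modulo null sequences. Its norm is $\limsup_L\|A_L\|$. In it $S$ is unitary, $Y$ is a self-adjoint contraction, and the two commute. They generate the algebra of continuous functions on their joint spectrum $\Delta\subset\partial\mathbb D\times[-1,1]$. We have $(1,1)\in\Delta$, because $S-I$ and $Y-I$ both tend to zero on the normalized indicator vectors of $\{1\le l\le\sqrt L\}$.

Let $\tau_L\to\tau$ in $[-\tau_0,\tau_0]$. By \eqref{shift}, the series $C_{\tau_L}=\sum_jF_j\otimes(e^{\tau_LZ}Se^{-\tau_LZ})^j$ converges uniformly in $L$, so we may pass to the quotient term by term. The class of $(C_{\tau_L})$ is thus the matrix function
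\begin{equation}\label{symbol}
\Delta\ni(\lambda,y)\longmapsto\hat F(\lambda e^{\tau y}).
\end{equation}
In particular, $\limsup_L\|C_{\tau_L}\|^2\le\mu'$.

\emph{Step 3: an exact kernel.} The matrix
\[
\Theta_L(\tau)=e^{\tau Z/2}Te^{-\tau Z/2}+e^{-\tau Z/2}Te^{\tau Z/2}
\]
is symmetric, and $\Theta_L(0)=2T>0$. By \eqref{symbol}, the class of $(\Theta_L(\tau_0))$ takes the value $2\alpha(\varepsilon^{-1}\sinh(\tau_0/2))<0$ at $(1,1)$. So $\Theta_L(\tau_0)$ has a negative eigenvalue for infinitely many $L$. For each such $L$, continuity of the least eigenvalue gives $\tau_L\in(0,\tau_0)$ with $\Theta_L(\tau_L)$ singular.

Pass to a subsequence along which $\tau_L\to\tau$, and set $\tau_L=\tau$ for all other $L$. By Step 2, $\|C_{\tau_L}\|^2<\mu$ for a large $L$ in the subsequence. Take $D=e^{\tau_LZ}$. Then $DT+TD=D^{1/2}\Theta_L(\tau_L)D^{1/2}$ is singular. Finally $MCM^{-1}=C_{\tau_L}$, and its inverse $\Sigma C_{\tau_L}\Sigma$ has the same norm.
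\end{proof}

\noindent\textit{Proof of Theorem \ref{thm:sharp}.}
Take $\Sigma,C,D$ from Lemma \ref{lem:opaque} and a real $\xi\ne0$ with $(DT+TD)\xi=0$. For a positive diagonal matrix $N$ put
\[
G_-=\diag(D,D)^2,\qquad G_+=C^\top\diag(N,D)^2\,C .
\]
This is the situation of Section \ref{s3} with $J=\Sigma$, $V_-=I$, $V_+=C^{-1}$ and $N_+=N$. By Lemma \ref{lem:crit} the pair is opaque for every $N$. By \eqref{contrast} its contrast is less than $\mu$ when $N$ is close to $D$.

\emph{Step 1: tuning the cavity.} The $l$-th oscillating component in \eqref{psi}, evaluated at $\zeta=\ell$, is
\[
a_l\cos(\nu_l\ell)+a_l'\nu_l^{-1}\sin(\nu_l\ell),\qquad N=\diag(\nu_l),
\]
where $a_l,a_l'\in\R$ do not depend on $N$. As a function of $\nu_l$ it takes opposite values at consecutive positive multiples of $\pi/\ell$, so it has a zero in each closed interval between them. For $j\in\mathbb N$, consider the set of $N$ for which all these components have modulus less than $e^{-\ell}$ at some common $\ell\ge j$. This set is open and dense in $(0,\infty)^L$. By Baire's theorem some $N$ arbitrarily close to $D$ belongs to all these sets. Fix such an $N$ with contrast less than $\mu$. The solution \eqref{psi} then satisfies $\psi(\ell_j)=O(e^{-c\ell_j})$ along a sequence $\ell_j\to\infty$.

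\emph{Step 2: trapped modes.} Let $G=G_+$ on $(\frac14,\frac34)$ and $G=G_-$ elsewhere, and put $k_j=4\ell_j$. Let $\chi$ be smooth, equal to $0$ near $0$ and to $1$ on $[\frac18,\frac12]$. Define
\[
e_j(\zeta)=\chi(\zeta)\big(\psi(k_j(\zeta-\tfrac14))-\psi(\ell_j)\big),\qquad e_j(1-\zeta)=-e_j(\zeta),\qquad0\le\zeta\le\tfrac12 .
\]
Since $e_j(\frac12)=0$, we have $e_j\in H^2$, with compact support in $(0,1)$. On $(0,\frac12)$, each term of the residual
\[
f_j=\Sigma e_j''+k_j^2Ge_j
\]
contains either $\psi(\ell_j)$ or a value of $\psi$ or $\psi'$ at a point below $-k_j/8$. By symmetry, $\|f_j\|_{L^2}=O(k_j^2e^{-ck_j})$. Since $B\xi\ne0$, the oscillating part of \eqref{psi} gives $\liminf_j\|e_j\|_{L^2}>0$.

\emph{Step 3: the system.} Let
\begin{equation}\label{realform}
n=4L,\qquad P_2=\begin{pmatrix}0&-\Sigma\\\Sigma&0\end{pmatrix},\qquad H_\pm=\diag(G_\pm^{-1},G_\pm^{-1}).
\end{equation}
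The pairs $H_\pm$ and $G_\pm$ have the same contrast. Identifying $(x^1,x^2)$ with $x^1+ix^2$ turns \eqref{pde} into $\dot x=i\Sigma(G^{-1}x)''$, with $\|x\|_X^2=\int x^*G^{-1}x$. Rescale $e_j$ and $f_j$ so that $x_j=Ge_j$ is a unit vector. After decreasing $c$ and discarding finitely many $j$, we have $\|f_j\|_X\le e^{-ck_j}$.

For a solution $x$ with $x(0)=x_j$, put $a(t)=\int_0^1e_j^*x(t)\,d\zeta$. Integration by parts produces no boundary terms, so
\[
\dot a=i\int_0^1(\Sigma e_j'')^*G^{-1}x\,d\zeta=-ik_j^2a+i\int_0^1f_j^*G^{-1}x\,d\zeta .
\]
As $a(0)=1$ and $|a(t)|\le\|x(t)\|_X$, this proves \eqref{lower}.

A common bound $\beta(1,t)$ would give $\beta(1,t)\ge1-te^{-ck_j}\beta(1,0)$ for all $j$. Thus $\beta(1,t)\ge1$ for all $t$, which is impossible. For the closed loop, apply this to the solutions with initial state $(x_j,0)$ and $d=d_c=0$, which exist by Remark \ref{rem:exist}.\qed

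\begin{remark}
The example also limits what can be proved for smooth densities. Fix boundary matrices and a controller satisfying Assumption \ref{ass}, for instance with the boundary conditions \eqref{bc} below. Let $\HH^\delta$ be mollifications of $\HH$. They have the same bounds $m_\pm$ and no larger total variation, and each gives an ISS closed loop by Theorem \ref{thm:iss}. Replacing $G$ by the corresponding $G^\delta$ changes $f_j$ by $k_j^2(G^\delta-G)e_j$, which tends to $0$ in $L^2$ as $\delta\to0$ for fixed $j$. Step 3 then shows that no single $\beta$ serves for all $\delta$. Thus the dependence of the ISS estimate on a smooth density cannot be reduced to $m_\pm$ and a bound on $\|\HH'\|_{L^1}$.
\end{remark}

\section{Application: Euler--Bernoulli beams}\label{s6}

Consider coupled beams
\[
\rho(\zeta)\,\ddot w+\big(EI(\zeta)\,w''\big)''=0,
\]
where $w$ is vector valued and the mass and stiffness matrices $\rho$ and $EI$ are uniformly positive definite and of bounded variation. This is \eqref{pde} with
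\[
x=(\rho\dot w,w''),\qquad P_2=\begin{pmatrix}0&-I\\I&0\end{pmatrix},\qquad P_1=P_0=0,\qquad\HH=\diag(\rho^{-1},EI).
\]
We hinge the right end and actuate the left end:
\begin{equation}\label{bc}
(\HH x)(1)=0,\qquad u=-P_2(\HH x)'(0),\qquad y=(\HH x)(0).
\end{equation}
Then \eqref{passive} holds with equality and Assumption \ref{ass}(1) is satisfied. Let the controller satisfy Assumption \ref{ass}(2),(3).

By Theorem \ref{thm:iss}, the closed loop is ISS if all jumps of $\rho$ and $EI$ have contrast at most $\mu_*$. The substitution $x^2\mapsto\Sigma x^2$ turns \eqref{realform} into a beam system with $\rho=G$ and $EI=\Sigma G^{-1}\Sigma$. So $\mu_*$ is also the best constant that works for any number of coupled beams.

For a single beam, $iP_2$ has one negative eigenvalue. The block $T$ is then a scalar with $|T|\ge1$, and every jump is transparent by Lemma \ref{lem:crit}. With the boundary conditions \eqref{bc}, jumps of any size and direction are therefore allowed.

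Three beams already suffice for trapping. Let $\Sigma=\diag(1,-1,-1)$, $M_\pm=M=\diag(3,1,9)$ and
\[
C=\frac12\begin{pmatrix}8&\sqrt{30}&\sqrt{30}\\\sqrt{30}&5&3\\\sqrt{30}&3&5\end{pmatrix},\qquad G_-=M^2,\qquad G_+=CM^2C .
\]
Then $C\Sigma C=\Sigma$, and with $D=\diag(1,9)$ we have
\[
DT+TD=\begin{pmatrix}5&15\\15&45\end{pmatrix},\qquad(DT+TD)\xi=0\quad\text{for }\xi=\begin{pmatrix}3\\-1\end{pmatrix}.
\]
This uses the classical fact that the Jordan product of positive definite matrices need not be definite \cite{Str}. The oscillating component in \eqref{psi} is $\sqrt{30}(\cos3\zeta-\sin3\zeta)$, which vanishes at $\ell_j=\pi(4j+1)/12$. No tuning is needed, and Steps 2 and 3 in the proof of Theorem \ref{thm:sharp} apply with $n=6$. The beams with $\rho=G$ and $EI=\Sigma G^{-1}\Sigma$ thus cannot be stabilized uniformly from the boundary. Since $C(1)^{-1}=\Sigma C(1)\Sigma$, their contrast is at most $\|C(1)\|_{\rm HS}^2=3127/9<348$.

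\section{Conclusion}\label{s7}

Under Assumption \ref{ass}, input-to-state stability extends from the Lipschitz densities of \cite{EJP} to all densities of bounded variation whose jumps have contrast at most $\mu_*$, with no further smallness condition. Beyond $\mu_*$ there are two-valued densities for which uniform stabilization fails under every boundary control.

The construction near the threshold gives no bound on the number of components. For fixed $n$, we have shown that no restriction on the jumps is needed when $n=2$, and that the best constant lies between $\mu_*$ and $348$ when $n=6$. Its exact value for fixed $n\ge4$ remains open, as does the corresponding threshold for systems of higher order.

\end{document}
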